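# A Short Proof of Global Optimality for Structured Elliptical Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linearly structured inverse covariance matrix with a robust loss is a non-convex problem. Wald, Noy, Wiesel and Elidan showed that, for spherically invariant data and in the population limit, each of its stationary points is nevertheless a multiple of the true matrix. Their proof analyzes the eigenvectors and eigenvalues of a reweighted covariance matrix.

We give a short proof that avoids this matrix altogether. From any point that is not a multiple of the truth, we move toward one explicit multiple, whose scale is a harmonic mean. The derivative of the data term is then non-positive by monotonicity, and that of the log-determinant term is negative by the Cauchy–Schwarz inequality. The argument proves the theorem in full. It also applies to elliptical data in general, and uses no second derivative of the loss.

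## 1 Introduction

Correlated measurements, such as asset returns or readings from a network of sensors, are often modeled through an inverse covariance matrix with a known pattern of zeros or shared entries. For Gaussian data, maximum likelihood estimation of this matrix is a convex problem. For heavy tailed data one prefers a loss that grows more slowly than the square, and convexity is lost. A local method could then, in principle, stop at a point unrelated to the true model.

Wald, Noy, Wiesel and Elidan [11] proved that this does not happen in the population limit. For a broad class of losses and any linear structure containing the true matrix, every stationary point is proportional to that matrix. Most of their work lies in a lemma, proved in their supplement, which says that reweighting the data preserves the eigenvectors of the covariance and the order of its eigenvalues.

In this work we prove the same theorem without that lemma or a substitute for it. In coordinates where the true matrix is $\mathbf I$, we show that a descent direction at any $\Gamma$ that is not a multiple of $\mathbf I$ is

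$$c\,\mathbf I-\Gamma,\qquad c=\text{the harmonic mean of }\mathbf u^\top\Gamma\mathbf u\text{ over the unit sphere}.$$

The direction depends on neither the loss nor the tails of the data. Verifying it takes two pointwise inequalities, one for each term of the objective.

## 2 Formal setting

We use the model of [11].

**Definition 1** *A random vector in $\mathbb R^n$ is spherically invariant, written $\mathbf z\sim SIRV(g,\Sigma)$, if $\mathbf z=\nu\mathbf x$, where $\mathbf x\sim\mathcal N(\mathbf 0,\Sigma)$ and the texture $\nu>0$ is an independent scalar with density $g$.*

**Definition 2** *Given finitely many symmetric $n\times n$ matrices $\{\mathbf G_\alpha\}_{\alpha\in I}$, put $\Gamma(\mathbf w)=\sum_\alpha w_\alpha\mathbf G_\alpha$. The set $\mathcal G$ of structured matrices consists of those $\Gamma(\mathbf w)$ that are positive definite.*

For a loss $\rho$, the population problem is

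$$\min_{\mathbf w:\,\Gamma(\mathbf w)\in\mathcal G}\ \mathcal L(\mathbf w),\qquad \mathcal L(\mathbf w)=\mathbb E\,\rho\Big(\sqrt{\mathbf z^\top\Gamma(\mathbf w)\mathbf z}\Big)-\log|\Gamma(\mathbf w)|. \tag{1}$$

A feasible $\mathbf w$ is *stationary* if $\nabla\mathcal L(\mathbf w)$ exists and is zero. In particular, $\mathcal L$ is finite near such a point.

We need only one fact about the distribution. The direction of a standard Gaussian vector is uniform and independent of its length, so any $\mathbf z\sim SIRV(g,\mathbf I)$ can be written as

$$\mathbf z=r\mathbf u,\qquad \mathbf u\text{ uniform on the unit sphere},\qquad r>0\text{ independent of }\mathbf u. \tag{2}$$

By symmetry, $\mathbb E[\mathbf u\mathbf u^\top]=\mathbf I/n$.

## 3 Related work

*The original proof:* Theorem 1 below is due to Wald et al. [11], and theirs is the only earlier proof we know of. They first show, by a parity argument for Gaussian data, that a reweighted covariance matrix commutes with the covariance. They then compare its eigenvalues by differentiating a two-parameter Gaussian integral along two paths, which uses the second derivative of the loss. Both facts are extended to general textures. Finally, the eigenvalue order is combined with two trace identities, obtained by pairing the gradient with $\mathbf w$ and with the true parameter $\mathbf w^*$. We keep their idea of testing the gradient within the span of these two vectors. Our contribution is a direction in that span for which the other steps become unnecessary.

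*Reweighted covariance matrices:* For Tyler's loss [9], the matrix analyzed in [11] is a multiple of the spatial sign covariance matrix, studied in [1, 4]. Other radial weights are treated in [8]. We use none of these spectral results.

*Unstructured and graphical M-estimators:* The monotonicity condition on the loss used below goes back to Maronna [7]. Without constraints, the landscape is explained by geodesic convexity [12, 3]. That does not settle (1), since a geodesic between two structured matrices can leave $\mathcal G$. Vogel and Tyler [10] study the asymptotics of M-estimators under graphical constraints.

*Classical tools:* Equation (2) is the standard representation of a spherical distribution [2]. Our bound on the data term is a case of Chebyshev's inequality for oppositely ordered functions [5], and we include its usual one-line proof.

## 4 A descent direction for elliptical losses

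Write

$$\phi(t)=\rho(\sqrt t),\qquad \psi(t)=\phi'(t),\qquad h(t)=t\,\psi(t).$$

The hypothesis on the loss is the same as in [11].

**Assumption 1** *The function $\phi$ is concave and twice differentiable on $(0,\infty)$, and $\psi(t)\ge -t\psi'(t)$ there.*

Since $h'=\psi+t\psi'$, the last condition says exactly that $h$ is non-decreasing.

We first record the derivative of the loss. Suppose $\mathcal L$ is finite near $\mathbf w$, and let $\Gamma=\Gamma(\mathbf w)$ and $\mathbf H=\Gamma(\mathbf d)$. Then

$$\frac{d}{ds}\mathcal L(\mathbf w+s\mathbf d)\Big|_{s=0}=\mathbb E\big[\psi(\mathbf z^\top\Gamma\mathbf z)\,\mathbf z^\top\mathbf H\mathbf z\big]-\mathrm{Tr}(\Gamma^{-1}\mathbf H). \tag{3}$$

No moment assumption is needed to differentiate under the expectation. The map $s\mapsto\phi(\mathbf z^\top(\Gamma+s\mathbf H)\mathbf z)$ is concave, so its difference quotients at $0$ with $0<|s|\le\varepsilon$ lie between those with $s=\pm\varepsilon$. These two are integrable for small $\varepsilon$. Dominated convergence gives (3) and the integrability of its integrand.

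**Theorem 1 (Wald et al. [11])** *Let $\Gamma(\mathbf w^*)\in\mathcal G$, let $\mathbf z\sim SIRV(g,\Gamma(\mathbf w^*)^{-1})$, and let $\rho$ satisfy Assumption 1. Then every stationary point $\mathbf w$ of (1) satisfies $\Gamma(\mathbf w)=c\,\Gamma(\mathbf w^*)$ for some $c>0$.*

**Proof** Let $\mathbf A=\Gamma(\mathbf w^*)^{1/2}$. Replacing $\mathbf z$ by $\mathbf A\mathbf z$ and each $\mathbf G_\alpha$ by $\mathbf A^{-1}\mathbf G_\alpha\mathbf A^{-1}$ changes $\mathcal L$ by an additive constant. We may therefore assume that $\Gamma(\mathbf w^*)=\mathbf I$ and that $\mathbf z=r\mathbf u$ as in (2).

Suppose that $\mathbf w$ is stationary and $\Gamma=\Gamma(\mathbf w)$ is not a multiple of $\mathbf I$. Put

$$q=\mathbf u^\top\Gamma\mathbf u,\qquad c=\frac{1}{\mathbb E[1/q]}.$$

Taking $\mathbf d=c\mathbf w^*-\mathbf w$ in (3), so that $\mathbf H=c\mathbf I-\Gamma$, gives

$$0=\mathbb E\Big[h(r^2q)\Big(\frac cq-1\Big)\Big]+\Big(n-c\,\mathrm{Tr}\,\Gamma^{-1}\Big). \tag{4}$$

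*The first term is at most zero.* Since $h$ is non-decreasing, both when $q\le c$ and when $q\ge c$ we have

$$h(r^2q)\Big(\frac cq-1\Big)\le h(r^2c)\Big(\frac cq-1\Big).$$

For each fixed $r$, the right-hand side has mean zero over $\mathbf u$, by the choice of $c$.

*The second term is negative.* The Cauchy–Schwarz inequality for $\Gamma^{1/2}\mathbf u$ and $\Gamma^{-1/2}\mathbf u$ gives $1/q\le\mathbf u^\top\Gamma^{-1}\mathbf u$, with equality only if $\mathbf u$ is an eigenvector of $\Gamma$. That event has probability zero, because $\Gamma$ is not a multiple of $\mathbf I$. Hence

$$\frac1c=\mathbb E\Big[\frac1q\Big]<\mathbb E\big[\mathbf u^\top\Gamma^{-1}\mathbf u\big]=\frac{\mathrm{Tr}\,\Gamma^{-1}}{n}.$$

The right-hand side of (4) is thus negative, a contradiction. ∎

This completes the proof of the theorem as stated in [11]. The rest of the section contains two complements.

**Optimality of the scale** Theorem 1 determines a stationary point only up to the constant $c$. That the point is a global minimizer can be deduced from the unstructured theory [12, 3]. We give a direct argument for completeness.

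**Corollary 1** *Under the hypotheses of Theorem 1, every stationary point is a global minimizer of (1).*

**Proof** Again take $\Gamma(\mathbf w^*)=\mathbf I$, so that a stationary $\mathbf w$ has $\Gamma(\mathbf w)=c\mathbf I$. Equation (3) with $\mathbf d=\mathbf w$ gives $\mathbb E\,h(cr^2)=n$.

Let $\mathbf w'$ be feasible and write $\Gamma(\mathbf w')=c\mathbf M$. The function $s\mapsto\phi(e^s)$ has the non-decreasing derivative $h(e^s)$, so it lies above its tangents:

$$\phi(cr^2\,\mathbf u^\top\mathbf M\mathbf u)\ge\phi(cr^2)+h(cr^2)\log(\mathbf u^\top\mathbf M\mathbf u).$$

Taking expectations and using the independence of $r$ and $\mathbf u$,

$$\mathcal L(\mathbf w')-\mathcal L(\mathbf w)\ge n\,\mathbb E\log(\mathbf u^\top\mathbf M\mathbf u)-\log|\mathbf M|. \tag{5}$$

In an orthonormal eigenbasis of $\mathbf M$, with eigenvalues $\mu_i$, concavity gives $\log\sum_i u_i^2\mu_i\ge\sum_i u_i^2\log\mu_i$. The last sum has mean $\frac1n\log|\mathbf M|$, so the right-hand side of (5) is non-negative. ∎

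**Scope of the argument** The proofs use less than their hypotheses provide, in two respects.

- *Data.* The distribution enters only through (2). Both results therefore hold for every centered elliptical distribution with scatter matrix $\Gamma(\mathbf w^*)^{-1}$ and no atom at the origin. This includes laws that are not Gaussian scale mixtures, such as the uniform law on an ellipsoid.
- *Losses.* It suffices that $\phi$ be concave and once differentiable, with $h$ non-decreasing. This covers Huber's loss [6] with threshold $\delta$. There $h(t)=\frac12\min\{t,\delta\sqrt t\}$, and $\phi$ has no second derivative at $t=\delta^2$.

## 5 Conclusion and future work

The absence of spurious stationary points for structured elliptical losses follows from a single directional derivative. Scaling the true matrix by a harmonic mean splits this derivative into two terms, each with an evident sign. The structure is needed only to keep the direction feasible.

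Like the original theorem, our argument concerns the population loss with a correctly specified structure. Its upper bound $n-c\,\mathrm{Tr}\,\Gamma^{-1}$ on the slope does not involve the loss or the texture, which may make it a useful starting point for a finite-sample analysis. We have not carried out such an analysis here.

## References

[1] S. Bausson, F. Pascal, P. Forster, J.-P. Ovarlez, and P. Larzabal. First- and second-order moments of the normalized sample covariance matrix of spherically invariant random vectors. *IEEE Signal Processing Letters*, 14, 2007.

[2] S. Cambanis, S. Huang, and G. Simons. On the theory of elliptically contoured distributions. *Journal of Multivariate Analysis*, 11:368–385, 1981.

[3] L. Dümbgen, M. Pauly, and T. Schweizer. M-functionals of multivariate scatter. *Statistics Surveys*, 9:32–105, 2015.

[4] A. Dürre, D. E. Tyler, and D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics & Probability Letters*, 111, 2016. arXiv:1512.02863.

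[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[6] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

[7] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4:51–67, 1976.

[8] J. Raymaekers and P. J. Rousseeuw. A generalized spatial sign covariance matrix. *Journal of Multivariate Analysis*, 171, 2019. arXiv:1805.01417.

[9] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251, 1987.

[10] D. Vogel and D. E. Tyler. Robust estimators for nondecomposable elliptical graphical models. *Biometrika*, 101, 2014. arXiv:1302.5251.

[11] Y. Wald, N. Noy, A. Wiesel, and G. Elidan. Globally optimal learning for structured elliptical losses. In *Advances in Neural Information Processing Systems 32*, 2019.

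[12] A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing*, 60:6182–6189, 2012.
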